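# On couplings with deterministic execution time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling-based smoother of Dau and Chopin needs pairs of random variables that have prescribed distributions and coincide as often as possible. The standard maximal coupling has a random execution time, the reflection coupling requires a common covariance matrix, and the fixed-cost coupler of these authors is not maximal. We ask how much meeting probability must be given up to obtain a deterministic execution time. If two distributions at total variation distance $\delta$ can only be sampled and evaluated, at $n$ points in total, the smallest worst-case failure probability is exactly $\delta+\delta(1-\delta)^{n-1}$. Thus three points guarantee three quarters of the maximal meeting probability, whereas two guarantee no fraction of it. For Gaussian distributions nothing needs to be given up. We construct a closed-form maximal coupling for arbitrary means and covariance matrices, whose only special function is the Lambert function. It rests on a composition theorem, which turns rejection-free maximal couplings of single coordinates into one of whole trajectories.

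## 1. Introduction

### 1.1. Background

Let $P$ and $Q$ be distributions with densities $p$ and $q$, at total variation distance $\delta$. A coupling is a pair $(X,Y)$ with $X\sim P$ and $Y\sim Q$. It always satisfies $\mathbb P(X\ne Y)\ge\delta$, and is called maximal in case of equality.

Dau and Chopin (2023) use couplings to smooth state-space models whose transition densities are intractable. Two particles are propagated together, and if they meet, the resulting particle has two ancestors. The stability of this algorithm (their Theorem 4.1) relies on their Assumption 8, which reads

$$
\mathbb P(Y=X\mid X)\ \ge\ \varepsilon_D\left(1\wedge\frac{q(X)}{p(X)}\right). \tag{1}
$$

We say that a coupling satisfying (1) has *efficiency* $\varepsilon_D$. Maximal couplings have efficiency one.

A main message of their paper is that random execution times should be avoided, especially on parallel hardware, where the slowest particle holds up the others. They accordingly design a fixed-cost coupler and accept a loss of efficiency. This paper determines when such a loss is necessary and how large it must be. We call an execution time *deterministic* if it is bounded by a constant known in advance.

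### 1.2. State of the art

First, the rejection coupler (Thorisson, 2000; Jacob et al., 2020) is maximal for every pair. With probability $\delta$ it enters a loop of geometric length with mean $1/\delta$. The number of draws has mean $2$ and variance $2(1-\delta)/\delta$, which explodes when $P$ and $Q$ are close. Gerber and Lee (2020) and Corenflos and Särkkä (2022) control this variance by giving up maximality. Their execution times remain random.

Second, the reflection-maximal coupling (Bou-Rabee et al., 2020; Jacob et al., 2020) is maximal and has a closed form. Among Gaussian distributions, it covers only those with a common covariance matrix. This excludes diffusions with state-dependent volatility.

Third, the modified Lindvall–Rogers (MLR) coupler of Dau and Chopin (2023, Supplement D.2.1) handles unequal covariances and evaluates the densities at three points. A meeting requires two independent events of probability $1-\delta$, so its efficiency is at most $1-\delta$.

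To our knowledge, no lower bound explains these compromises when densities are available, and no closed-form maximal coupling of two general Gaussian distributions is known.

### 1.3. Structure and contribution

Section 2 treats algorithms that only sample and evaluate the two distributions. We find the optimal failure probability for every budget (Theorem 2.1), and hence the optimal constant in (1). We also show that the exploding variance of the rejection coupler is shared by every such algorithm that comes within a factor smaller than two of the minimal failure probability (Theorem 2.2).

Section 3 shows that structure removes these obstacles. Theorem 3.1 couples two sequentially defined distributions maximally while storing only two trajectories. Theorem 3.3 deduces the Gaussian case. Section 4 returns to discretised diffusions, and Section 5 concludes. Table 1 gives an overview.

| Coupler | Scope | Execution time | Meeting probability |
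|---|---|---|---|
| Rejection | any pair | random | $1-\delta$ |
| Reflection | Gaussians, equal covariances | deterministic | $1-\delta$ |
| MLR | Gaussians | deterministic | $\le(1-\delta)^2$ |
| Algorithm 1 (new) | any pair | at most $n$ calls | $\ge 1-\delta-\delta(1-\delta)^{n-1}$ |
| Algorithms 2 and 3 (new) | Gaussians | deterministic | $1-\delta$ |

*Table 1. Couplers considered in this paper.*

### 1.4. Related work

The closest lower bound is due to Lee (2027), who considers couplers that see samples but no density values. Under a cap on the number of samples, the smallest failure probability is then the expected total variation distance between two empirical distributions. For continuous distributions this equals one, so the density values are essential in our problem. Both arguments use the fact that exact marginals determine the conditional law of the output given certain counts, an idea that goes back to Halmos (1946).

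Maximal couplings of trajectories can be built sequentially through maximal agreement couplings (Völlering, 2016; Ernst et al., 2019). See also the block verification methods of Sun et al. (2025). These constructions integrate and sample densities proportional to $(\alpha q_t-\alpha'p_t)_+$, with coefficients depending on the past. This is easy on a finite alphabet, and we claim nothing new in that case. For Gaussian steps it would mean numerically inverting a distribution function with several parameters. Theorem 3.1 needs no integrals and involves only the case $\alpha=\alpha'$.

We borrow three further ideas. Birnbaum (1961) showed that an experiment with two hypotheses is a mixture of experiments with two outcomes, and our composition theorem maintains such a decomposition on-line. Our univariate construction combines the horizontal slices of Wilson (2000) with the product slices of Damien et al. (1999). The new point there is a factorisation for which product slicing loses no meeting probability.

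## 2. Black-box couplers

### 2.1. Notations

We write

$$P=(1-\delta)O+\delta P',\qquad Q=(1-\delta)O+\delta Q',$$

where the probability measures $O$, $P'$ and $Q'$ have densities proportional to $p\wedge q$, $(p-q)_+$ and $(q-p)_+$. The symbol $\triangle$ denotes the symmetric difference, and $x_{1:t}=(x_1,\ldots,x_t)$.

**Definition 1.** A *black-box coupler* is a randomised algorithm that accesses two Lebesgue densities $p,q$ on $\mathbb R^d$ through *calls*. In each call it requests a fresh draw from $P$, requests a fresh draw from $Q$, or names a point. The choice may depend on all previous answers. It receives the point $z$ and the values $p(z)$ and $q(z)$. For every pair $(p,q)$, it must stop after an almost surely finite number $\tau$ of calls and return a coupling $(X,Y)$ of $P$ and $Q$.

### 2.2. A coupler with $n$ calls

Stopping the rejection coupler after $n$ calls biases $Y$, because with probability $\delta(1-\delta)^{n-1}$ a draw from $Q'$ is needed and none has been found. We compensate by returning a draw from $Q'$ on another event of exactly the same probability.

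> **Algorithm 1. Compensated truncation**
>
> **Input:** $P$, $Q$ and a budget $n\ge2$.
>
> 1. Draw $Z_1\sim P$ and $Z_2,\ldots,Z_n\sim Q$ independently.
> 2. Set $\xi_1=0$ with probability $1\wedge(q/p)(Z_1)$, and $\xi_1=1$ otherwise. Independently for $i\ge2$, set $\xi_i=0$ with probability $1\wedge(p/q)(Z_i)$, and $\xi_i=1$ otherwise.
> 3. If $\xi$ is $(1,0,0,\ldots,0)$ or $(0,1,0,\ldots,0)$, set $J=2$.
> 4. In all other cases, set $J=1$ if $\xi_1=0$, and $J=\min\{i\ge2:\xi_i=1\}$ if $\xi_1=1$.
>
> **Output:** $(X,Y)=(Z_1,Z_J)$.

**Proposition 1.** *Algorithm 1 returns a coupling of efficiency $1-\delta(1-\delta)^{n-2}$. In particular,*

$$\mathbb P(X\ne Y)\le\delta+\delta(1-\delta)^{n-1}.$$

*If the draws are made only when needed, then $\mathbb E[\tau]\le4$ for every $n$.*

*Proof.* The $\xi_i$ are independent Bernoulli$(\delta)$ variables. Given $\xi$, the point $Z_i$ has law $O$ if $\xi_i=0$, and law $Q'$ if $\xi_i=1$ and $i\ge2$. The index $J$ is a function of $\xi$, and $\xi_J=1$ implies $J\ge2$. Moreover,

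$$\mathbb P(\xi_J=1)=\delta\{1-(1-\delta)^{n-1}\}+\delta(1-\delta)^{n-1}=\delta .$$

Hence $Y\sim Q$.

We have $J=1$ exactly when $\xi_1=0$ and $\xi_{2:n}\ne(1,0,\ldots,0)$. The second event is independent of $(Z_1,\xi_1)$, which gives the efficiency.

Finally, more than two calls are needed only if $\xi_1\ne\xi_2$, an event of probability at most $2\delta$. The calls can then stop at the next $i$ with $\xi_i=1$, after at most $1/\delta$ further calls on average. ∎

### 2.3. Optimality

Algorithm 1 reduces each pair of density values to one bit and never names a point. Nevertheless it cannot be improved in the worst case, at any value of $\delta$.

**Theorem 2.1.** *Let $n\ge2$. Every black-box coupler with $\tau\le n$ satisfies, for all $\delta\in(0,1)$,*

$$\sup_{\mathrm{TV}(P,Q)=\delta}\mathbb P(X\ne Y)\ \ge\ \delta+\delta(1-\delta)^{n-1}.$$

The proof is in Supplement A.1. Its idea is to choose pairs for which each draw reveals nothing but a coin of bias $\delta$. The output $X$ must come from $P'$ with probability exactly $\delta$, whatever $\delta$ is. This forces it to do so with probability $k/n$ when $k$ of the $n$ coins succeed. When $k=1$, the algorithm cannot hold draws from both $P'$ and $Q'$, so the two outputs cannot leave $O$ at the same time.

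**Corollary 1.** *The largest efficiency that a black-box coupler with $\tau\le n$ can guarantee for all pairs is*

$$\varepsilon_D(n)=1-\frac{(n-2)^{n-2}}{(n-1)^{n-1}}.$$

*It equals $0$, $3/4$ and $23/27$ for $n=2,3,4$, and $1-\varepsilon_D(n)\sim1/(en)$.*

*Proof.* Efficiency $\varepsilon$ implies $\mathbb P(X=Y)\ge\varepsilon(1-\delta)$. By Theorem 2.1 and Proposition 1, the best guarantee is $\inf_{0<\delta<1}\{1-\delta(1-\delta)^{n-2}\}$. The infimum is approached as $\delta\to1/(n-1)$. ∎

### 2.4. Random execution times

Two calls already give $\mathbb P(X\ne Y)\le2\delta$. The next result, also proved in Supplement A.1, shows that any uniform improvement of the factor two brings heavy tails.

**Theorem 2.2.** *Suppose that a black-box coupler satisfies $\mathbb P(X\ne Y)\le(2-\eta)\,\mathrm{TV}(P,Q)$ for all pairs, where $0<\eta\le1$. Then, for all $n\ge2$,*

$$\sup_{P,Q}\mathbb P(\tau>n)\ \ge\ \frac{\eta^2}{4en}.$$

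*In particular, $\sup_{P,Q}\mathbb E[\tau^s]=\infty$ for every $s>1$.*

For the rejection coupler, the left-hand side is $\sup_\delta\delta(1-\delta)^{n-1}\sim1/(en)$. Its worst-case tail is therefore asymptotically within a factor four of the best possible for a maximal black-box coupler.

## 3. Maximal couplings without rejection

From now on, densities are strictly positive and all kernels are jointly measurable in their arguments.

### 3.1. Mirrors

We first isolate the property of reflections that we want to generalise. For a pair $(P,Q)$, put $h=1-q/p$.

**Definition 2.** A Markov kernel $R$ is a *mirror* for $(P,Q)$ if:

- the measure $|P-Q|(\mathrm dx)\,R(x,\mathrm dx')$ is symmetric in $(x,x')$;
- when $X\sim P$ and $X'\sim R(X,\cdot)$, almost surely $h(X)h(X')<0$ if $h(X)\ne0$, and $X'=X$ if $h(X)=0$.

The definition is unchanged if $P$ and $Q$ are exchanged. Its two conditions imply $(P-Q)_+R=(Q-P)_+$. The following rule thus gives a maximal coupling:

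$$
X\sim P,\qquad Y=X\ \text{ with probability }1\wedge\frac{q(X)}{p(X)},\qquad Y\sim R(X,\cdot)\ \text{ otherwise}. \tag{2}
$$

For example, $x\mapsto\mu_P+\mu_Q-x$ is a mirror for two univariate Gaussian distributions with equal variances and distinct means $\mu_P,\mu_Q$. If $P=Q$, the identity is a mirror.

To a point and its image we attach the weights

$$w(x,x')=\frac{|h(x')|}{|h(x)|+|h(x')|},$$

with $w=1/2$ if the denominator vanishes. They satisfy

$$
w(x,x')+w(x',x)=1,\qquad w(x,x')\frac{q(x)}{p(x)}+w(x',x)\frac{q(x')}{p(x')}=1. \tag{3}
$$

The two points therefore form an importance sample from $P$ to $Q$ whose normalising constant is exact.

### 3.2. Composition

Consider two densities written in sequential form,

$$p(x_{1:T})=\prod_{t=1}^Tp_t(x_t\mid x_{1:t-1}),\qquad q(x_{1:T})=\prod_{t=1}^Tq_t(x_t\mid x_{1:t-1}).$$

Coupling the coordinates maximally one after another can be very inefficient. For $\mathcal N(0,I_T)$ and $\mathcal N(0,(1+T^{-1/2})I_T)$, it meets with probability $e^{-\Theta(\sqrt T)}$. Yet the Kullback–Leibler divergence is bounded, so $1-\delta$ stays away from zero. The loss occurs because discrepancies in different coordinates are not allowed to cancel.

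Our remedy resembles a conditional particle filter with two particles, one of which is the input. Each particle has two children, and property (3) passes to the four children. A resampling step then restores a pair on which $h$ takes opposite signs.

Let $h_{1:t}$ and $w_{1:t}$ be the functions $h$ and $w$ for the two laws of the first $t$ coordinates. For a history $v$ of length $t-1$, let $w_t^v$ be the function $w$ for the pair $p_t(\cdot\mid v)$, $q_t(\cdot\mid v)$, and let $R_t^v$ be a mirror for that pair.

> **Algorithm 2. Sequential mirror**
>
> **Input:** a trajectory $x_{1:T}$.
>
> Draw $v\sim R_1(x_1,\cdot)$. Then, for $t=2,\ldots,T$:
>
> 1. *Move.* Set $v_1=x_{1:t-1}$, $v_2=v$ and $y_{11}=x_t$. Draw $y_{21}\sim p_t(\cdot\mid v_2)$.
> 2. *Reflect.* For $i=1,2$, draw $y_{i2}\sim R_t^{v_i}(y_{i1},\cdot)$.
> 3. *Reweight.* For $i,j\in\{1,2\}$, set $z_{ij}=(v_i,y_{ij})$ and
> $$\pi_{ij}=w_{1:t-1}(v_i,v_{3-i})\,w_t^{v_i}(y_{ij},y_{i,3-j}),\qquad e_{ij}=\pi_{ij}\,h_{1:t}(z_{ij}).$$
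> 4. *Resample.* If $e_{11}=0$, set $v=z_{11}$. Otherwise set $v=z_{ij}$ with probability proportional to $|e_{ij}|\,\mathbf 1\{e_{ij}e_{11}<0\}$.
>
> **Output:** $v$.

**Theorem 3.1.** *If $R_t^v$ is a mirror for every $t$ and every history $v$, then Algorithm 2 is a mirror for $(P,Q)$. Hence (2) yields a maximal coupling of the two trajectory distributions, using at most $2T-1$ one-step draws and $2T-1$ one-step mirrors.*

The proof is in Supplement A.2. No Markov or independence property is required.

### 3.3. Gaussian distributions

It remains to find a mirror for two univariate Gaussian distributions with different variances. After an affine change of variable, one is a dilation of the other. On each half-line, a horizontal slice of one density is then a dilated slice of the other, and an inversion exchanges the two slices.

The endpoints of these slices solve an equation with two parameters. To obtain explicit endpoints, we slice two factors of the density separately. In general this destroys maximality. The next lemma gives a condition under which it does not.

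**Lemma 3.2.** *Let $\kappa>1$, and let $g_1,\ldots,g_k$ be positive continuous functions on $(0,\infty)$ whose product $f$ is integrable with respect to $\mathrm dx/x$. Put $\mathcal B(x)=\prod_{i=1}^k(0,g_i(x)]$. Suppose that:*

- *for each $u\in(0,\infty)^k$, the set $\{y:u\in\mathcal B(y)\}$ is empty or an interval $[l(u),r(u)]\subset(0,\infty)$;*
- *for each $x$, the $k$ numbers $g_i(x)-g_i(x/\kappa)$ have the same sign.*

*Given $x$, draw $u$ uniformly from $\mathcal B(x)\,\triangle\,\mathcal B(x/\kappa)$ and return $\kappa\,l(u)\,r(u)/x$. If that set is empty, return $x$. This kernel is a mirror for the distributions proportional to $f(x)\,\mathrm dx/x$ and $f(x/\kappa)\,\mathrm dx/x$.*

In the Gaussian case, $f(x)=xe^{-(x-\beta)^2/2}$. This is proportional to $xe^{-ax}\cdot e^{-(x-m)^2/2}$ whenever $m-a=\beta$. One parameter is free, and it can be chosen to meet the sign condition. Below, $W_0$ and $W_{-1}$ are the two real branches of the Lambert function, the inverse of $w\mapsto we^w$.

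> **Algorithm 3. Mirror for two univariate Gaussian distributions**
>
> **Input:** $\mathcal N(\mu_P,\sigma_P^2)$ and $\mathcal N(\mu_Q,\sigma_Q^2)$, labelled so that $\sigma_P<\sigma_Q$, and a point $z$ with $p(z)\ne q(z)$.
>
> 1. Set
> $$\kappa=\frac{\sigma_Q}{\sigma_P},\qquad\beta_0=\frac{\mu_Q-\mu_P}{\sigma_Q-\sigma_P},\qquad x_0=\beta_0+\frac{z-\mu_P}{\sigma_P}.$$
> Let $s$ be the sign of $x_0$, and set $x=sx_0$ and $\beta=s\beta_0$.
> 2. Set
> $$\gamma=\frac{(\kappa+1)\log\kappa}{2(\kappa-1)},\qquad m=\frac{\beta+\sqrt{\beta^2+4\gamma}}2,\qquad a=m-\beta,$$
> and define $g_1(y)=aye^{-ay}$ and $g_2(y)=e^{-(y-m)^2/2}$.
> 3. Draw $(u_1,u_2)$ uniformly from $\mathcal B(x)\,\triangle\,\mathcal B(x/\kappa)$, which is a union of two disjoint rectangles.
> 4. Set
> $$l=\max\Big\{\!-\frac{W_0(-u_1)}a,\ m-\sqrt{-2\log u_2}\Big\},\qquad r=\min\Big\{\!-\frac{W_{-1}(-u_1)}a,\ m+\sqrt{-2\log u_2}\Big\}.$$
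>
> **Output:** $\mu_P+\sigma_P\,(s\kappa lr/x-\beta_0)$.

**Theorem 3.3.** *Algorithm 3 is a mirror. Consequently, any two non-degenerate Gaussian distributions on $\mathbb R^d$, given by their means and Cholesky factors, can be maximally coupled using:*

- *at most $2d$ standard normal variables and $7d$ uniform variables;*
- *at most $4d$ evaluations of the Lambert function;*
- *$\mathcal O(d)$ exponentials, logarithms and square roots;*
- *$\mathcal O(d^2)$ arithmetic operations and comparisons.*

*These bounds hold almost surely, with absolute constants.*

Both results are proved in Supplement A.3. We count the Lambert function as one operation, like the logarithm. It is a fixed function of one variable, and a prescribed accuracy is reached in a number of iterations known in advance (Lóczi, 2022).

Lemma 3.2 with the single factor $(xe^{-x})^\alpha$ also gives a closed-form mirror for two Gamma distributions of common shape $\alpha$. Theorem 3.1 then covers pairs built from such Gamma steps and Gaussian steps. By the Bartlett decomposition, these include Wishart distributions with the same degrees of freedom.

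## 4. Coupling of Euler discretisations

### 4.1. A maximal Lindvall–Rogers coupler

When two discretised diffusions are far apart, a meeting at the next step is unlikely, and the coupling should instead bring them closer. This is why the MLR coupler imitates the coupling of Lindvall and Rogers (1986) at large distances. The same behaviour is compatible with maximality. We use the replacement device of Dau and Chopin, applied to $P'$ and $Q'$ rather than to $O$.

**Proposition 2.** *Let $(X_0,Y_0)$ be generated by (2), let $(X_1,Y_1)$ be any coupling of $P$ and $Q$, and let $U$ be uniform on $[0,1]$, all three independently. Start from $(X,Y)=(X_0,Y_0)$. If $X_0\ne Y_0$, then:*

- *replace $X$ by $X_1$ when $Up(X_1)>q(X_1)$;*
- *replace $Y$ by $Y_1$ when $Uq(Y_1)>p(Y_1)$.*

*The result is a maximal coupling, and it differs from $(X_1,Y_1)$ with probability at most $3(1-\delta)$.*

*Proof.* Given $X_0\ne Y_0$, the variable $X_0$ has law $P'$. So does $X_1$ given $Up(X_1)>q(X_1)$. By independence, the replacement leaves the law of $X$ unchanged, and likewise for $Y$. The pair is not modified on $\{X_0=Y_0\}$, so it remains maximal. It differs from $(X_1,Y_1)$ only if one of three conditions fails, and each fails with probability $1-\delta$. ∎

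Taking the Lindvall–Rogers pair for $(X_1,Y_1)$ and using Theorem 3.3 gives a maximal, deterministic-time substitute for the MLR coupler.

### 4.2. Coupling whole trajectories

For the smoother, what matters is whether the two schemes have met at the next observation time. Dau and Chopin observe numerically that their coupler behaves well as the step size decreases. Since Theorem 3.1 applies to entire paths, we can prove a guarantee of this kind for a related coupler. Consider the Euler scheme

$$X_t=X_{t-1}+T^{-1}b(X_{t-1})+T^{-1/2}\sigma(X_{t-1})Z_t,\qquad t=1,\ldots,T,$$

with independent standard normal vectors $Z_t$ in $\mathbb R^d$.

**Proposition 3.** *Suppose that $b$ and $\sigma$ are Lipschitz, and that $\sigma$ and $\sigma^{-1}$ are bounded. The schemes started at $x$ and $y$ can be coupled so that*

$$\mathbb P(X_T\ne Y_T)\le C\|x-y\|,$$

*where $C$ does not depend on $T$, $x$ or $y$. The execution time is deterministic, with $\mathcal O(T)$ evaluations of $b$ and $\sigma$ and $\mathcal O(Td^3)$ further operations.*

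The order $\|x-y\|$ is optimal already for Brownian motion. The construction (Supplement A.4) steers the second path onto the first, as in coupling by change of measure (Wang, 2011), and then removes the effect of the steering by rule (2).

## 5. Conclusion

### 5.1. Practical recommendations

For general distributions, Algorithm 1 puts a hard limit on the rejection coupler without introducing bias. With as many evaluation points as the MLR coupler, it guarantees efficiency $3/4$. For Gaussian or conditionally Gaussian distributions, Algorithms 2 and 3 give efficiency one. In both cases $X$ may be drawn first, so an existing simulation need not be altered.

Our statements concern exact real arithmetic, and we report no timings. An implementation should store log-density ratios and guard against cancellation in Algorithm 3 when $\kappa$ is close to one.

### 5.2. Further directions

The couplings of Section 4 are maximal for one step or for two path distributions. They need not be maximal for the two intractable endpoint distributions, and we have not verified the pointwise condition (1) for those. The best efficiency attainable there with a fixed number of simulated paths remains open. We also do not know whether the Lambert function can be removed from Theorem 3.3.

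## Supplement A. Proofs

### A.1. Proof of Theorems 2.1 and 2.2 (black-box lower bounds)

Fix a black-box coupler and $n\ge2$. Write $B_k(\theta)=\binom nk\theta^k(1-\theta)^{n-k}$ for $0\le k\le n$. Both theorems follow from the next lemma.

**Lemma A.1.** *There are numbers $0\le c_k\le a_k\le1$, with $c_0=c_1=0$, such that for every $\theta\in(0,1)$,*

$$\sum_ka_kB_k(\theta)\le\theta, \tag{4}$$

$$\sup_{\mathrm{TV}(P,Q)=\theta}\big\{\mathbb P(X\ne Y)+\mathbb P(\tau>n)\big\}\ \ge\ 2\theta-\sum_kc_kB_k(\theta). \tag{5}$$

*If $\tau\le n$ for all pairs, then (4) is an equality.*

*Proof of Theorem 2.1.* The polynomials $B_k$ are linearly independent, and $\sum_k(k/n)B_k(\theta)=\theta$. Equality in (4) therefore gives $a_k=k/n$. Hence

$$\sum_kc_kB_k(\delta)\le\sum_{k\ge2}\frac knB_k(\delta)=\delta-\delta(1-\delta)^{n-1},$$

and (5) concludes the proof. ∎

*Proof of Theorem 2.2.* Take $\delta=\eta/(2en)$, which is smaller than $1/n$. The ratio $B_k(\delta)/B_k(1/n)$ decreases in $k$. At $k=2$ it is at most $n^2\delta^2(1-1/n)^{-(n-2)}\le en^2\delta^2$. Since $c_0=c_1=0$, inequality (4) at $\theta=1/n$ gives

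$$\sum_kc_kB_k(\delta)\le en^2\delta^2\sum_ka_kB_k(1/n)\le en\delta^2 .$$

By (5) and the hypothesis,

$$\sup_{P,Q}\mathbb P(\tau>n)\ge\eta\delta-en\delta^2=\frac{\eta^2}{4en}.$$

The claim on moments follows from $\mathbb E[\tau^s]\ge n^s\,\mathbb P(\tau>n)$. ∎

*Proof of Lemma A.1.*

**A random pair.** Let $K$ be a large integer, and divide $[0,1)^d$ into $K^2$ cells of equal volume. Choose uniformly at random three disjoint sets $A$, $B$ and $C$, made of $\lceil\theta K\rceil$, $\lceil\theta K\rceil$ and $\lceil(1-\theta)K\rceil$ cells. Give each of these cells mass $1/K$, spread uniformly. In each set, reduce the mass of one randomly chosen *exceptional* cell so that the three totals are $\theta$, $\theta$ and $1-\theta$.

Let $P$ consist of the mass on $A\cup C$, and $Q$ of the mass on $B\cup C$. Then $\mathrm{TV}(P,Q)=\theta$. Outside the exceptional cells, $(p,q)$ equals $(K,0)$ on $A$, $(0,K)$ on $B$, $(K,K)$ on $C$ and $(0,0)$ elsewhere.

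Define the events

$$E=\{\tau\le n,\ X\in A\},\qquad E'=E\cap\{Y\in B\}.$$

For every realisation of the pair, the events $\{X\in A\}$ and $\{Y\in B\}$ have probability $\theta$, and each almost surely implies $X\ne Y$. Therefore

$$\mathbb P(E)\le\theta,\qquad \mathbb P(X\ne Y)+\mathbb P(\tau>n)\ge2\theta-\mathbb P(E'). \tag{6}$$

The first inequality is an equality if $\tau\le n$. These relations remain true after averaging over the random pair.

**An ideal experiment.** Let $\xi_1,\ldots,\xi_n$ be independent Bernoulli$(\theta)$ variables. Run the coupler for at most $n$ calls, labelling each cell at its first visit, and answer call $i$ as follows.

- A draw from $P$ is uniform on the unvisited cells. Its cell is labelled $A$ if $\xi_i=1$, and $C$ otherwise.
- A draw from $Q$ is treated in the same way, with $B$ in place of $A$.
- A named point in an unvisited cell causes that cell to be labelled empty.

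The density values returned are those corresponding to the label, and are $(0,0)$ outside the cube. If the coupler has stopped, treat $X$ and $Y$ as two further named points, and define $E$ and $E'$ through their labels.

**Comparison.** Consider the real experiment, averaged over the random pair. Suppose that at most $n+1$ cells have been visited, none of them exceptional. All configurations consistent with the answers give those answers the same likelihood. Hence the remaining cells of $A$, $B$ and $C$ are placed uniformly among the unvisited cells.

A named point in an unvisited cell thus belongs to $A\cup B\cup C$ with probability at most $(2K+3)/(K^2-n-1)$. A draw from $P$ falls in a visited or exceptional cell with probability at most $(n+3)/K$. Otherwise it is uniform on the unvisited cells, and its label is independent of its position. The probabilities of obtaining such a draw with label $A$ and with label $C$ are at most $\theta$ and $1-\theta$ respectively. Draws from $Q$ behave in the same way.

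At each of at most $n+2$ steps, the real and ideal answers are therefore within $\mathcal O(1/K)$ in total variation, for fixed $n$. It follows that the probabilities of $E$ and $E'$ in the two experiments differ by $\mathcal O(1/K)$.

**Conclusion.** Given $\sum_i\xi_i=k$, the law of the ideal experiment does not depend on $\theta$. Let $a_k^K$ and $c_k^K$ be the conditional probabilities of $E$ and $E'$. The ideal probabilities of these events are then $\sum_ka_k^KB_k(\theta)$ and $\sum_kc_k^KB_k(\theta)$.

Clearly $c_k^K\le a_k^K$. The event $E'$ requires one cell labelled $A$ and another labelled $B$, so $c_0^K=c_1^K=0$. Choose a subsequence of $K$ along which all these coefficients converge. It does not depend on $\theta$. Passing to the limit in the averaged form of (6) gives (4) and (5). ∎

### A.2. Proof of Theorem 3.1 (composition of mirrors)

The following lemma says that, given a point and its image as an unordered pair, $w$ gives the probability that each was the original.

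**Lemma A.2.** *Let $R$ be a mirror for $(P,Q)$, let $X\sim P$ and let $X'\sim R(X,\cdot)$. For every measurable $F\ge0$,*

$$\mathbb E[F(X,X')]=\mathbb E\big[w(X,X')F(X,X')+w(X',X)F(X',X)\big].$$

*Proof.* By the first identity in (3), it suffices to show that the measure $w(x',x)P(\mathrm dx)R(x,\mathrm dx')$ is symmetric. Its part on $\{h(x)=0\}$ is carried by the diagonal. Since $|h|\,P=|P-Q|$, the remaining part equals

$$\frac{|P-Q|(\mathrm dx)\,R(x,\mathrm dx')}{|h(x)|+|h(x')|},$$

which is symmetric by Definition 2. ∎

*Proof of Theorem 3.1.* Let $R_{1:t}$ be the kernel that maps $x_{1:t}$ to the value of $v$ after step $t$. We show by induction that it is a mirror for the laws $(P_{1:t},Q_{1:t})$ of the first $t$ coordinates. This holds for $t=1$. Fix $t\ge2$, let the input have law $P_{1:t}$, and write

$$h=h_{1:t},\qquad \hat P=\sum_{i,j}\pi_{ij}\,\delta_{z_{ij}},$$

where $\delta_z$ denotes the Dirac mass at $z$.

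**The resampling step is well defined.** The density ratio at $z_{ij}$ is the product of the ratio at $v_i$ and the conditional ratio at $y_{ij}$. Applying (3) first to the sum over $j$ and then to the sum over $i$ gives $\hat P(1)=1$ and $\hat P(h)=0$. Hence

$$\Delta:=\hat P(h_+)=\hat P(h_-).$$

All the $\pi_{ij}$ are almost surely positive. If $h(z_{11})=0$, the algorithm returns $z_{11}$. Otherwise $\Delta>0$, and the new value of $v$ is drawn from

$$\Delta^{-1}\,|h(z')|\,\mathbf 1\{h(z_{11})h(z')<0\}\,\hat P(\mathrm dz'). \tag{7}$$

This establishes the second condition of Definition 2.

**Given $\hat P$, the input has law $\hat P$.** Conditionally on $(v_1,v_2)$, the pairs $(y_{11},y_{12})$ and $(y_{21},y_{22})$ are independent. Pair $i$ consists of a draw from $p_t(\cdot\mid v_i)$ and its image under $R_t^{v_i}$. For $F\ge0$, put

$$S_i=\sum_{j=1}^2w_t^{v_i}(y_{ij},y_{i,3-j})\,F(z_{ij},\hat P).$$

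Exchanging $y_{11}$ and $y_{12}$ leaves $\hat P$ unchanged. Lemma A.2, applied conditionally to this pair, gives $\mathbb E[F(z_{11},\hat P)]=\mathbb E[S_1]$.

Next let $\Phi(v_1,v_2)=\mathbb E[S_1\mid v_1,v_2]$, defined by integration against the conditional law just described. The two histories are extended by the same rule, and $\hat P$ is unchanged when they are exchanged together with their children. Thus $\Phi(v_2,v_1)=\mathbb E[S_2\mid v_1,v_2]$. Applying Lemma A.2 to $\Phi$ and the mirror $R_{1:t-1}$ yields

$$
\mathbb E[F(z_{11},\hat P)]=\mathbb E\Big[\sum_{i=1}^2w_{1:t-1}(v_i,v_{3-i})\,S_i\Big]=\mathbb E\Big[\int F(z,\hat P)\,\hat P(\mathrm dz)\Big]. \tag{8}
$$

**Symmetry.** Let $\varphi\ge0$. Using $|P_{1:t}-Q_{1:t}|=|h|\,P_{1:t}$, then (7) and (8), we obtain

$$
\begin{aligned}
&\iint\varphi(z,z')\,|P_{1:t}-Q_{1:t}|(\mathrm dz)\,R_{1:t}(z,\mathrm dz')\\
&\qquad=\mathbb E\Big[\frac1\Delta\iint\varphi(z,z')\,|h(z)h(z')|\,\mathbf 1\{h(z)h(z')<0\}\,\hat P(\mathrm dz)\hat P(\mathrm dz')\Big],
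\end{aligned}
$$

where the bracket is zero if $\Delta=0$. The right-hand side is unchanged when the arguments of $\varphi$ are exchanged. This is the first condition of Definition 2.

The counts in the theorem consist of the $T$ draws that produce the input, one mirror at $t=1$, and one draw and two mirrors at each later step. ∎

### A.3. Proof of Lemma 3.2 and Theorem 3.3 (Gaussian mirror)

*Proof of Lemma 3.2.* Let $\nu$ be the restriction of the measure $\mathrm dx\,\mathrm du/x$ to the set

$$\mathcal S=\{(x,u):u\in\mathcal B(x)\,\triangle\,\mathcal B(x/\kappa)\}.$$

By the sign condition, one of the two boxes contains the other. Their symmetric difference therefore has volume $|f(x)-f(x/\kappa)|$. The two distributions have the same normalising constant, so the $x$-marginal of $\nu$ is proportional to $|P-Q|$. Under $\nu$, the conditional law of $u$ given $x$ is the one used by the kernel.

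We have $u\in\mathcal B(x)$ if and only if $x\in[l(u),r(u)]$. Likewise, $u\in\mathcal B(x/\kappa)$ if and only if $x\in[\kappa l(u),\kappa r(u)]$. For fixed $u$, the map $x\mapsto x'=\kappa l(u)r(u)/x$ is an involution that preserves $\mathrm dx/x$ and exchanges these two intervals. Hence $(x,u)\mapsto(x',u)$ is an involution of $\mathcal S$ that preserves $\nu$. This proves the symmetry condition.

If $f(x)>f(x/\kappa)$, then $u\in\mathcal B(x)\setminus\mathcal B(x/\kappa)$, and so $u\in\mathcal B(x'/\kappa)\setminus\mathcal B(x')$. The sign condition at $x'$ then forces $f(x')<f(x'/\kappa)$. The opposite case is identical. ∎

*Proof of Theorem 3.3.*

**Dimension one.** The variable $x_0$ of step 1 has law $\mathcal N(\beta_0,1)$ under $P$. Since $(\mu_Q-\mu_P)/\sigma_P=(\kappa-1)\beta_0$, it has law $\mathcal N(\kappa\beta_0,\kappa^2)$ under $Q$. Each open half-line thus has the same mass under both laws, and it suffices to give a mirror on each. The event $x_0=0$ is null, and the sign $s$ reduces the negative half-line to the positive one.

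On $(0,\infty)$, the two densities with respect to $\mathrm dx/x$ are the same multiple of $f(x)$ and $f(x/\kappa)$, where $f(x)=xe^{-(x-\beta)^2/2}$. Step 2 ensures that

$$a>0,\qquad m>0,\qquad m-a=\beta,\qquad am=\gamma .$$

The third relation shows that $g_1g_2$ is proportional to $f$. Put $x_*=2\kappa m/(\kappa+1)$. The fourth relation reads $a(1-\kappa^{-1})x_*=\log\kappa$. Therefore

$$\log\frac{g_1(x)}{g_1(x/\kappa)}=a(1-\kappa^{-1})(x_*-x),\qquad\log\frac{g_2(x)}{g_2(x/\kappa)}=\frac x2(1-\kappa^{-2})(x_*-x).$$

Both expressions have the sign of $x_*-x$, as Lemma 3.2 requires.

For $0<u_1\le1/e$ and $0<u_2\le1$, we have

$$\{g_1\ge u_1\}=\Big[-\frac{W_0(-u_1)}a,\ -\frac{W_{-1}(-u_1)}a\Big],\qquad\{g_2\ge u_2\}=\big\{y:|y-m|\le\sqrt{-2\log u_2}\big\}.$$

Their intersection, when it is not empty, is the interval $[l,r]\subset(0,\infty)$ of step 4. Lemma 3.2 thus applies, and the output line undoes the change of variable.

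**Dimension $d$.** Under either distribution, each coordinate is Gaussian given the previous ones. A one-step mirror is therefore Algorithm 3, a reflection or the identity, and Theorem 3.1 applies with $T=d$.

With each of the two histories, store its density ratio and its standardised innovations under both Cholesky factors. The conditional means then cost $\mathcal O(d)$ operations per coordinate, and the weights cost $\mathcal O(1)$. There are at most $2d-1$ normal draws and $2d-1$ univariate mirrors. Each mirror uses at most three uniform variables and two Lambert evaluations. The resampling steps and rule (2) use $d$ further uniform variables. ∎

### A.4. Proof of Proposition 3 (Euler schemes)

Simulate $X_{0:T}$ from $X_0=x$. Using the same noises, define $\tilde Y_0=y$, $D_t=X_t-\tilde Y_t$ and

$$\tilde Y_t=\tilde Y_{t-1}+\frac{b(X_{t-1})}T+\frac{D_{t-1}}{T-t+1}+\frac{\sigma(\tilde Y_{t-1})Z_t}{\sqrt T}\quad(t<T),\qquad\tilde Y_T=X_T .$$

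Let $P$ be the law of $\tilde Y_{1:T}$, and let $Q$ be the law of the Euler scheme started at $y$.

**Construction.** Since $\sigma$ is invertible, any history $\tilde Y_{1:t-1}$ with $t\le T$ determines $Z_{1:t-1}$ and $X_{1:t-1}$ recursively. Given this history, $\tilde Y_t$ is Gaussian with mean

$$\tilde Y_{t-1}+\frac{b(X_{t-1})}T+\frac{D_{t-1}}{T-t+1}.$$

Its covariance is $\sigma\sigma^\top(\tilde Y_{t-1})/T$ for $t<T$, and $\sigma\sigma^\top(X_{T-1})/T$ for $t=T$.

Algorithms 2 and 3, applied to the $Td$ scalar coordinates, thus give a mirror for $(P,Q)$. Each Euler step needs a bounded number of evaluations of $b$ and $\sigma$ and of $d\times d$ matrix factorisations. The second history is always a prefix of the input followed by new coordinates, so it can be stored without copying. This gives the stated cost.

Apply (2) with first component $\tilde Y_{1:T}$, and call the second component $Y_{1:T}$. Then $Y_{1:T}\sim Q$. Since $\tilde Y_T=X_T$, we have $\mathbb P(X_T\ne Y_T)\le\mathrm{TV}(P,Q)$.

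**Bound on the distance.** Below, $C$ depends only on $d$ and on the assumed bounds for $b$ and $\sigma$. For $t<T$, put $\rho_t=(T-t)/(T-t+1)$, which is at least $1/2$. Then

$$D_t=\rho_tD_{t-1}+T^{-1/2}\{\sigma(X_{t-1})-\sigma(\tilde Y_{t-1})\}Z_t,$$

so that $\mathbb E\|D_t\|^2\le\rho_t^2(1+C/T)\,\mathbb E\|D_{t-1}\|^2$. By induction,

$$\mathbb E\|D_t\|^2\le C\Big(\frac{T-t}T\Big)^2\|x-y\|^2,\qquad0\le t<T. \tag{9}$$

At step $t$, the conditional means under $P$ and $Q$ differ by at most $C\|D_{t-1}\|/(T-t+1)$. The covariances agree unless $t=T$. At that step, their eigenvalues lie between fixed positive multiples of $1/T$, and the matrices differ by at most $C\|D_{T-1}\|/T$. Their contribution to the conditional Kullback–Leibler divergence is thus at most $C\|D_{T-1}\|^2$. The chain rule and (9) give

$$\mathrm{KL}(P\,\|\,Q)\le C\sum_{t=1}^T\frac{T\,\mathbb E\|D_{t-1}\|^2}{(T-t+1)^2}\le C\|x-y\|^2 .$$

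Pinsker's inequality completes the proof. ∎
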